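# Exact Duality Gaps and a Stronger Dual for a Demand Side Platform Under Arbitrary Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lobos, Grigas, Wen and Lee showed that their non-convex model for the bids and allocations of a Demand-Side Platform (DSP) has no duality gap when every auction has a strictly increasing marginal cost. We remove this assumption and determine the worst-case gap exactly, for every targeting graph and every family of bid landscapes. The additive gap is the weight of a maximum matching. For separable utilities, the worst ratio of primal to dual value does not depend on the graph and is at least 1/2, which is sharp. The gap vanishes for all revenues and utilities if and only if every cost curve is convex. For any one fixed landscape with a non-convex cost curve, the problem has no polynomial-time approximation scheme unless P = NP. Finally, we construct a stronger dual. For separable utilities the primal value is always at least 2/3 of its value, and this yields a polynomial-time (2/3 − ε)-approximation for finite bid sets and piecewise linear utilities.

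## 1 Introduction

A demand-side platform buys advertising opportunities for many campaigns at once. Each opportunity is sold in a real-time auction, and the DSP must choose both the campaign to represent and the bid. It earns the difference between what advertisers pay for clicks and what ad exchanges charge for impressions. It must also respect each advertiser's wishes about how much of its budget is spent.

Lobos, Grigas, Wen and Lee [1] model this task as a non-convex program and study a Fenchel dual of it. Their main theorem gives zero duality gap when the bid landscapes are differentiable and have strictly increasing marginal cost. Practical landscapes often violate this condition. Bids lie on a grid, competing bids cluster, and measured supply curves have jumps [5]. It is then natural to ask how large the gap can be, whether another method could still solve the problem, and whether a better dual exists.

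In this paper we answer these three questions. Theorem 5.1 gives exact formulas for the worst additive and multiplicative gaps, and the theorem of [1] is a case in which the additive formula equals zero. Theorem 5.2 shows that every landscape that allows a gap also makes the problem hard to approximate. Theorem 5.3 shows that a different dual improves the sharp ratio 1/2 of the Fenchel dual to at least 2/3. To our knowledge these results are new.

We review the closest work and the sources of our ideas. The journal version [2] of [1] also gives sufficient conditions for a zero gap. Kinnear, Mazumdar and Marbach [3, 4] turn contract fulfillment problems into convex programs by using acquired volumes as variables. We borrow this change of variables, and the sufficiency of convex cost curves is essentially their observation. Tillberg, Marbach and Mazumdar [5] show that single bids can be worse than mixed bids in second price auctions with discontinuous supply, and they bound the excess cost. Estimates of Shapley–Folkman type [6, 7, 8, 9] bound the gap of a general separable problem by roughly one non-convexity per coupling constraint. Our additive bound uses an extreme point, as in [7], but it accounts for the graph and is exact. Our factor 1/2 comes from the two ends of an ironed interval [10], an idea that Feldman et al. [11] use for a single click-maximizing advertiser. Our rounding combines the counting argument of Lenstra, Shmoys and Tardos [12] with sequential rounding that preserves expectations, in the spirit of Alaei [13]. The hardness gadget is a continuous analogue of the degree gaps in the general factor problem [14].

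Section 2 sets up the model and Section 3 states the optimization problem. Section 4 presents the two duals and a two-phase scheme. Section 5 contains the main results. Section 6 gives worked examples and open questions, and Section 7 contains the proofs.

## 2 Model Foundations

We use the model of [1] with weaker assumptions on the auctions.

*Impression types and campaigns.* Let $\mathcal I$ and $\mathcal K$ be finite sets of impression types and campaigns. The bipartite targeting graph has an edge $(i,k)\in\mathcal E$ when campaign $k$ targets type $i$. Every type has at least one edge. The expected number of arrivals of type $i$ is $s_i>0$. An impression of type $i$ won for campaign $k$ earns the DSP an expected revenue $r_{ik}>0$, which is charged to the campaign.

*Auction modeling.* Bids for type $i$ lie in a compact set $B_i\subset[0,\infty)$. A bid $b$ wins with probability $\rho_i(b)$, and the expected price conditional on winning is $\beta_i(b)\in[0,b]$. We assume only that $\rho_i$ is upper semicontinuous, that $\beta_i$ is lower semicontinuous, and that $\bar\rho_i:=\max\rho_i>0$. We call $(B_i,\rho_i,\beta_i)$ a *landscape*. This covers all continuous landscapes, every auction on a finite bid grid, and first price auctions against any price distribution when ties are won.

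*Cost curves.* The least cost per arrival of winning a fraction $y$ of type $i$ with one bid is

$$c_i(y):=y\,\min\{\beta_i(b):\rho_i(b)\ge y\},\qquad 0\le y\le\bar\rho_i .$$

Let $\check c_i$ be the largest convex function below $c_i$. The set $\{c_i>\check c_i\}$ is a disjoint union of open intervals $(y^-,y^+)$, which we call *ironed intervals*.

*Decision variables.* A *plan* $(\mathbf x,\mathbf b)$ gives each edge a selection probability $x_{ik}\ge0$ and a bid $b_{ik}\in B_i$, with $\sum_kx_{ik}\le1$ for every $i$. The set of plans is $\mathcal S$. We write $[t]_+=\max\{t,0\}$.

## 3 Optimization Formulation

The spending of campaign $k$ and the profit of the DSP are

$$v_k(\mathbf x,\mathbf b)=\sum_i r_{ik}s_ix_{ik}\rho_i(b_{ik}),\qquad \pi(\mathbf x,\mathbf b)=\sum_{(i,k)\in\mathcal E}[r_{ik}-\beta_i(b_{ik})]\,s_ix_{ik}\rho_i(b_{ik}).$$

Spending preferences are given by a concave, upper semicontinuous utility $u:\mathbb R^{\mathcal K}\to\mathbb R\cup\{-\infty\}$. The problem is

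$$F^*:=\sup_{(\mathbf x,\mathbf b)\in\mathcal S}F(\mathbf x,\mathbf b),\qquad F:=\pi+u(v).\tag{1}$$

As in [1], we assume $F^*>-\infty$.

We call $u$ *separable* if $u(v)=\sum_ku_k(v_k)$ and $u_k(0)=0$ for all $k$. Any finite $u_k(0)$ can be normalized to zero, so our ratios measure the gain over not bidding. For separable $u$ we write $U_k(w):=w+u_k(w)$.

**Examples of utility functions** (all from [1]).

1. A *hard budget* $m_k$ has $u_k(w)=0$ for $w\le m_k$ and $-\infty$ otherwise. It is separable.
2. A hard budget with a quadratic penalty for underspending is separable after normalization.
3. A minimum spending requirement has $u_k(0)=-\infty$. It is covered by our additive results, but not by the multiplicative ones.

## 4 Dual Optimization Problems and Scheme

Let $p(\lambda):=\sup_v\{\lambda^Tv+u(v)\}$. The Fenchel dual of [1] is

$$Q^*:=\inf_\lambda Q(\lambda),\qquad Q(\lambda):=p(\lambda)+\sup_{\mathcal S}\{\pi-\lambda^Tv\},$$

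and it satisfies $Q^*\ge F^*$. We first express it in terms of volumes. Define

$$Y:=\Big\{\mathbf y\in\mathbb R_+^{\mathcal E}:\ y_i:=\sum_ky_{ik}\le\bar\rho_i\ \text{ for all } i\Big\},\qquad V_k(\mathbf y):=\sum_ir_{ik}s_iy_{ik},$$

$$\Phi(\mathbf y):=\sum_kV_k(\mathbf y)+u(V(\mathbf y))-\sum_is_i\check c_i(y_i).$$

**Proposition 4.1.** *We have $Q^*=\max_Y\Phi$. For each $\mathbf y\in Y$ there is a plan, using one bid per type, whose value is*

$$\Phi(\mathbf y)-\sum_is_i\big(c_i(y_i)-\check c_i(y_i)\big).$$

The Fenchel dual allows an edge to mix in, with small weight, a purchase far larger than its campaign could absorb. Our second dual, defined for separable $u$, prevents this. It regards each campaign, like each type, as one unit of a resource that its edges share.

An *option* $o$ of the edge $e=(i,k)$ consists of a bid $b_o\in B_i$ and two *loads* $a_{oi},a_{ok}\in(0,1]$ with $\max\{a_{oi},a_{ok}\}=1$. Its load $a_{oj}$ at every other node $j$ is zero. Its spending level and value are

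$$w_o:=\frac{r_{ik}s_ia_{oi}\rho_i(b_o)}{a_{ok}},\qquad \nu_o:=a_{ok}U_k(w_o)-s_ia_{oi}\rho_i(b_o)\beta_i(b_o).$$

Thus the option bids on a fraction $a_{oi}$ of the type and provides a fraction $a_{ok}$ of a total spend $w_o$. Let $O_e$ be the set of options of $e$ with $\nu_o>-\infty$. Over finitely supported weights $z\ge0$, consider

$$R^*:=\sup\Big\{\sum_o\nu_oz_o:\ \sum_{o\in O_e}z_o\le1\ \ (e\in\mathcal E),\quad\sum_oa_{oj}z_o\le1\ \ (j\in\mathcal I\cup\mathcal K)\Big\}.\tag{2}$$

Pricing the node constraints gives a convex dual function that separates over the edges:

$$R(\mu):=\sum_{j\in\mathcal I\cup\mathcal K}\mu_j+\sum_{e=(i,k)}\Big[\sup_{o\in O_e}\{\nu_o-a_{oi}\mu_i-a_{ok}\mu_k\}\Big]_+ .$$

An edge is *split* in $z$ if at least two of its options have positive weight. We call $z$ *pure* if no edge is split.

**Proposition 4.2.** *Let $u$ be separable. If $z\ge0$ is pure and satisfies the node constraints, then $x_{ik}=a_{oi}z_o$ and $b_{ik}=b_o$ define a plan of value at least $\sum_o\nu_oz_o$. Moreover,*

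$$F^*\le R^*=\min_{\mu\ge0}R(\mu)\le Q^*.$$

Call an instance *finite* if its data are rational, each $B_i$ is an explicit finite list, and $u$ is separable with each $u_k$ piecewise linear on some $[0,m_k]$ and $-\infty$ beyond $m_k$.

**Proposition 4.3.** *For a finite instance, (2) reduces to a linear program of polynomial size.*

**Algorithm 1 (two-phase scheme for finite instances, with accuracy $\varepsilon>0$).**

*Phase 1: Solve the relaxation.* Find an optimal vertex $z$ of this linear program. Its split edges form a forest (Lemma 7.1).

*Phase 2: Primal recovery.*

1. Keep the weights of the edges that are not split.
2. Give each split edge one option from the support of $z$ and an allowance at each endpoint. Allowances are multiples of $\varepsilon/|\mathcal E|$, and the option receives the largest weight that fits within both. At each node, the allowances plus the load kept in step 1 must total at most $3/2+\varepsilon$. Maximize the total value by dynamic programming on the forest.
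3. Divide all weights by $3/2+\varepsilon$ and output the plan of Proposition 4.2.

## 5 Exact Duality Gap Results

Two numbers describe the worst case of a landscape. With $M_i(r,y):=\max_{0\le y'\le y}\{ry'-c_i(y')\}$, define

$$\delta_i:=\sup_y\{c_i(y)-\check c_i(y)\},\qquad \gamma_i:=\inf_{r,y:\ ry>\check c_i(y)}\frac{M_i(r,y)}{ry-\check c_i(y)}.$$

Let $\kappa_i$ be the infimum of $y^-/y^+$ over the ironed intervals of $c_i$, with $\kappa_i=1$ if there are none.

**Theorem 5.1 (exact gaps).** *Fix any targeting graph, arrival numbers and landscapes.*

*(a) Over all revenues and utilities,*

$$\sup_{r,u}\,(Q^*-F^*)=\max_{\mathcal M}\sum_{(i,k)\in\mathcal M}s_i\delta_i,$$

*where $\mathcal M$ ranges over the matchings of the targeting graph.*

*(b) Over all revenues and separable utilities with $Q^*>0$,*

$$\inf_{r,u}\frac{F^*}{Q^*}=\min_i\gamma_i,\qquad\text{and}\qquad\gamma_i\ge\frac{1+\sqrt{\kappa_i}}2\ge\frac12 .$$

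*(c) The equality $F^*=Q^*$ holds for all revenues and utilities if and only if every $c_i$ is convex. In that case every maximizer of $\Phi$ yields an optimal plan.*

*All three statements remain true if the utilities range only over hard budgets.*

**Applications of Theorem 5.1.**

1. The main theorem of [1] takes $B_i=[0,\bar b_i]$ and differentiable non-decreasing $\rho_i,\beta_i$, with $\rho_i'>0$ and $g_i=(\rho_i\beta_i)'/\rho_i'$ strictly increasing. Then $c_i$ is continuous, vanishes on $[0,\rho_i(0)]$, and has derivative $g_i\circ\rho_i^{-1}\ge0$ afterwards. It is therefore convex, and (c) gives a plan of value $Q^*$. A non-decreasing $g_i$ already suffices. (The statement in [1] refers to every maximizer of the Lagrangian. Its proof gives the existence of an optimal one, which is all that can hold when campaigns tie.)
2. If the winning probabilities at the two ends of each ironed interval differ by a factor of at most 1.2, then $F^*\ge0.956\,Q^*$ for every separable utility. The numbers of types and campaigns play no role.
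3. If the types with non-convex cost curves are targeted by only $q$ campaigns in total, then the gap is at most $q\max_is_i\delta_i$. This includes minimum spending requirements.

Convexity of the cost curves is also the limit for efficient methods in general.

**Theorem 5.2 (every non-convex landscape is hard).** *Fix any one landscape whose cost curve is not convex. There is an $\varepsilon>0$ such that approximating $F^*$ within a factor $1-\varepsilon$ is NP-hard, even when all types have this landscape and all campaigns have the same hard budget.*

For any family of landscapes, then, either (1) always reduces to maximizing the concave function $\Phi$ over a polytope, or it has no polynomial-time approximation scheme unless P = NP. Even in the second case one can improve on the factor 1/2.

**Theorem 5.3 (the stronger dual).** *For all landscapes and all separable utilities,*

$$\tfrac23R^*\le F^*\le R^*\le Q^*.$$

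*On finite instances, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, and returns a plan of value at least $(2/3-\varepsilon)R^*$.*

## 6 Worked Examples

*The bounds in Theorem 5.1(b) are sharp.* Consider a first price auction with bids $\{1,2\}$. The competing price is 1 with probability $\kappa\in(0,1)$ and 2 otherwise. Then $c(y)=y$ for $y\le\kappa$ and $c(y)=2y$ for $y>\kappa$, and the only ironed interval is $(\kappa,1)$. For $y=\sqrt\kappa$ and $r=1+1/(1-\sqrt\kappa)$,

$$M(r,y)=\frac{\kappa}{1-\sqrt\kappa},\qquad ry-\check c(y)=\frac{2M(r,y)}{1+\sqrt\kappa}.$$

Hence $\gamma=(1+\sqrt\kappa)/2$, which tends to $1/2$ as $\kappa\to0$. This loss already occurs on a single edge. There $R^*=F^*$, because the weights in (2) sum to at most one and each option has value at most $F^*$.

*The constant in Theorem 5.3 cannot exceed 3/4.* Let $N\ge2$. Type 1 has the landscape above with $\kappa=N^{-2}$, and $s_1=N^2$. Type 2 is always won at price 2, and $s_2=N/2$. Campaign $A$ targets both types, with revenue $2+1/N$ and hard budget $2N+1$. Campaign $B$ targets type 1, with revenue 2 and hard budget 1. The following solution of (2) is feasible.

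| Edge | Bid | Loads (type, campaign) | Value | Weight |
|---|---|---|---|---|
| $(1,A)$ | 1 | $(1,1/N)$ | $1+1/N$ | $N/(2N+2)$ |
| $(1,A)$ | 2 | $(1/N,1)$ | $1$ | $N/(2N+2)$ |
| $(1,B)$ | 1 | $(1/2,1)$ | $1/2$ | $1$ |
| $(2,A)$ | 2 | $(1,1/2)$ | $1/2$ | $1$ |

Its value tends to 2 as $N\to\infty$. A plan that bids 1 on $(1,A)$ earns at most $1+1/N$ from type 1 and $1/2$ from type 2. A plan that bids 2 there earns at most 1 from $A$ and $1/2$ from $B$. So $F^*\le3/2+1/N$.

We leave two questions open. One is the exact worst case of $F^*/R^*$, which we have only placed in $[2/3,3/4]$. The other is the best approximation ratio achievable in polynomial time.

## 7 Proofs of the Propositions and Theorems

We start with some facts about a single landscape, omitting the index $i$.

The minimum defining $c$ is attained by semicontinuity and compactness. The function $c$ is bounded and non-negative, $c(0)=0$, and $c(y)/y$ is non-decreasing. It is also lower semicontinuous. Indeed, if $y_n\to y$ and the minimizing bids $b_n$ converge to $b$ along a subsequence, then $\rho(b)\ge y$ and $\beta(b)\le\liminf\beta(b_n)$ along it. The standard properties of convex envelopes on a compact interval therefore apply. The envelope $\check c$ is continuous, the set $\{c=\check c\}$ is closed and contains $0$ and $\bar\rho$, and $\check c$ is affine on the closure of each ironed interval.

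The definition of $c$ and Jensen's inequality, with $\check c(0)=0$, give

$$x\rho(b)\beta(b)\ge c(x\rho(b)),\qquad\sum_kx_k\rho(b_k)\beta(b_k)\ge\check c\Big(\sum_kx_k\rho(b_k)\Big)\tag{3}$$

for $x\in[0,1]$ and for $x_k\ge0$ with $\sum_kx_k\le1$. Next,

$$H(r):=\Big[\sup_b\,(r-\beta(b))\rho(b)\Big]_+=\max_y\{ry-c(y)\}=\max_y\{ry-\check c(y)\}.\tag{4}$$

The first equality follows from (3) and the fact that each $c(y)$ is realized by some $(x,b)$. The second holds because $c$ and $\check c$ have the same affine minorants.

### 7.1 Proof of Proposition 4.1

The supremum in $Q(\lambda)$ separates over types, and each type is best given to a campaign with the largest $r_{ik}(1-\lambda_k)$. By (4),

$$\begin{aligned}Q(\lambda)&=p(\lambda)+\sum_is_i\max_kH_i\big(r_{ik}(1-\lambda_k)\big)\\&=p(\lambda)+\max_{\mathbf y\in Y}\Big\{\sum_k(1-\lambda_k)V_k(\mathbf y)-\sum_is_i\check c_i(y_i)\Big\}.\end{aligned}\tag{5}$$

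The set $Y$ is compact and convex. The expression in braces plus $p(\lambda)$ is continuous and concave in $\mathbf y$. It is lower semicontinuous and convex in $\lambda$ on the non-empty convex set $\{p<\infty\}$. Sion's minimax theorem lets us exchange $\inf_\lambda$ and $\max_{\mathbf y}$. The Fenchel–Moreau identity $\inf_\lambda\{p(\lambda)-\lambda^Tv\}=u(v)$ then gives $Q^*=\max_Y\Phi$.

Given $\mathbf y\in Y$ and a type with $y_i>0$, let $b_i$ attain the minimum in $c_i(y_i)$. Set $b_{ik}=b_i$ and $x_{ik}=y_{ik}/\rho_i(b_i)$. Do not bid on types with $y_i=0$. This is a plan because $\rho_i(b_i)\ge y_i$. It spends $V(\mathbf y)$ and pays $\sum_is_ic_i(y_i)$. ∎

### 7.2 Proof of Proposition 4.2

The type constraints show that the stated $(\mathbf x,\mathbf b)$ is a plan. Campaign $k$ spends $v_k=\sum_oa_{ok}z_ow_o$, where $\sum_oa_{ok}z_o\le1$. Concavity and $U_k(0)=0$ give $U_k(v_k)\ge\sum_oa_{ok}z_oU_k(w_o)$. Summing over $k$ and subtracting the payments gives $F\ge\sum_o\nu_oz_o$.

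Conversely, take a plan of finite value, and let $v_{ik}$ be the spending on edge $(i,k)$. Edges with $v_{ik}=0$ pay nothing and can be ignored. For every other edge put $z_o=\max\{x_{ik},v_{ik}/v_k\}\le1$, where $o$ has bid $b_{ik}$ and loads $(x_{ik},v_{ik}/v_k)/z_o$. Then $w_o=v_k$, so $z$ is feasible for (2) and has the same value as the plan. Hence $F^*\le R^*$.

Given $\lambda$ with $p(\lambda)<\infty$, set

$$\mu_i=s_i\max_kH_i(r_{ik}(1-\lambda_k))\ge0,\qquad\mu_k=\sup_w\{\lambda_kw+u_k(w)\}\ge0.$$

Since $U_k(w)\le(1-\lambda_k)w+\mu_k$, every option satisfies $\nu_o\le a_{oi}\mu_i+a_{ok}\mu_k$. By (5), $R(\mu)=Q(\lambda)$, and weak duality gives $R^*\le Q^*<\infty$. Finally, $z=0$ satisfies the finitely many node constraints strictly. Lagrangian duality under Slater's condition gives $R^*=\min_{\mu\ge0}R(\mu)$. ∎

### 7.3 Proof of Proposition 4.3

Options with $\rho_i(b_o)=0$ have value zero and can be dropped. Fix an edge and a bid with $W:=r_{ik}s_i\rho_i(b)>0$. An option is then determined by $w_o\in(0,m_k]$. Its loads are $(w_o/W,1)$ if $w_o\le W$ and $(1,W/w_o)$ otherwise.

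Retain the options whose $w_o$ is $m_k$, a breakpoint of $u_k$, or $W$. Between consecutive retained options, one load is constant and $\nu_o$ is affine in the other. The loads and value of an intermediate option are therefore a convex combination of those of its two neighbors. Below the first retained option the same holds with the limit $w_o=0$ as a neighbor. That limit has value zero and can be dropped. So the retained options suffice. ∎

### 7.4 Proof of Theorem 5.1

*Upper bound in (a).* The maximizers of $\Phi$ form a non-empty compact convex set. Let $\mathbf y$ be an extreme point of this set, and let $J$ be the set of types for which $y_i$ lies in an ironed interval. Each $i\in J$ has $y_i>0$, so we can choose a campaign $k(i)$ with $y_{ik(i)}>0$.

Suppose $k(i)=k(j)=k$ for distinct $i,j\in J$. Add $t/(r_{ik}s_i)$ to $y_{ik}$ and subtract $t/(r_{jk}s_j)$ from $y_{jk}$. For small $|t|$ the point stays in $Y$, the vector $V$ is unchanged, and $\Phi$ is affine in $t$. Optimality makes $\Phi$ constant in $t$, which contradicts extremality.

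Thus $\{(i,k(i)):i\in J\}$ is a matching. The plan of Proposition 4.1 has value at least $Q^*-\sum_{i\in J}s_i\delta_i$.

*Lower bound in (a).* Fix a matching $\mathcal M$ and volumes $y_i\in(0,\bar\rho_i]$ for its types. For $(i,k)\in\mathcal M$ set $r_{ik}=N$ and give $k$ the hard budget $Ns_iy_i$. All other edges have revenue $1/N$, and all other campaigns have budget 1. By Proposition 4.1 and (3),

$$Q^*\ge\sum_{(i,k)\in\mathcal M}s_i\big(Ny_i-\check c_i(y_i)\big),\qquad F^*\le\sum_{(i,k)\in\mathcal M}s_iM_i(N,y_i)+\frac1N\sum_{j\in\mathcal I}s_j .$$

Since $c_i$ is bounded and lower semicontinuous,

$$Ny_i-M_i(N,y_i)=\min_{y'\le y_i}\{N(y_i-y')+c_i(y')\}\longrightarrow c_i(y_i)\quad\text{as }N\to\infty.$$

So the supremum of the gap is at least $\sum_{\mathcal M}s_i(c_i(y_i)-\check c_i(y_i))$. Optimizing over the $y_i$ and $\mathcal M$ proves (a).

*Part (c).* Every type lies in some matching, and $\delta_i=0$ exactly when $c_i$ is convex. So (c) follows from (a) and Proposition 4.1.

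*Lower bound in (b).* Let $\mathbf y$ maximize $\Phi$, and put $w_k=V_k(\mathbf y)$. Define

$$\alpha_k=\frac{U_k(w_k)}{w_k},\qquad\bar r_i=\frac1{y_i}\sum_k\alpha_kr_{ik}y_{ik},$$

each being zero when its denominator is zero. Then

$$Q^*=\sum_is_i\big(\bar r_iy_i-\check c_i(y_i)\big).$$

Let $y_i'\le y_i$ attain $M_i(\bar r_i,y_i)$, and scale all volumes of type $i$ by a common factor so that they sum to $y_i'$. No campaign's spending increases, and concavity gives $U_k(w)\ge\alpha_kw$ on $[0,w_k]$. The plan of Proposition 4.1 for the scaled volumes therefore has value at least

$$\sum_is_iM_i(\bar r_i,y_i)\ \ge\ \sum_is_i\gamma_i\big[\bar r_iy_i-\check c_i(y_i)\big]_+\ \ge\ \big(\min_i\gamma_i\big)Q^*.$$

Here we used $M_i\ge0$.

*Upper bound in (b).* Take an edge $(i,k)$ and a pair $(r,y)$ with $ry>\check c_i(y)$. Set $r_{ik}=r$ and give $k$ the hard budget $rs_iy$. All other edges have revenue $\varepsilon$, and all other campaigns have budget 1. As before,

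$$Q^*\ge s_i(ry-\check c_i(y)),\qquad F^*\le s_iM_i(r,y)+\varepsilon\sum_js_j.$$

Let $\varepsilon\to0$, and take the infimum over $r$, $y$ and $i$.

*The bound on $\gamma_i$.* Omit the index $i$ and write $M=M(r,y)\ge0$. If $c(y)=\check c(y)$, then $M\ge ry-\check c(y)$. Otherwise $y$ lies in an ironed interval $(y^-,y^+)$. Put $\kappa=y^-/y^+$ and $\eta=y/y^+$. We have $ry^--c(y^-)\le M$. Since $c(y)/y$ is non-decreasing, we also have $ry^+-c(y^+)\le(ry-c(y))/\eta\le M/\eta$. Interpolating between the two ends gives

$$ry-\check c(y)\le\frac{1-\eta}{1-\kappa}M+\frac{\eta-\kappa}{1-\kappa}\cdot\frac M\eta=\frac{2-\eta-\kappa/\eta}{1-\kappa}M\le\frac{2M}{1+\sqrt\kappa},$$

because $\eta+\kappa/\eta\ge2\sqrt\kappa$. ∎

### 7.5 Proof of Theorem 5.2

We use Petrank's theorem on bounded 3-dimensional matching [15]. There are constants $d$ and $\varepsilon_0>0$ for which the following problem is NP-hard. Given a family of triples on $n$ elements, with each element in at least one and at most $d$ triples, distinguish between two cases:

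- **Yes:** some disjoint subfamily covers all elements.
- **No:** every disjoint subfamily leaves at least $\varepsilon_0n$ elements uncovered.

*Constants of the landscape.* Fix an ironed interval $(y^-,y^+)$, and let $\sigma_1$ be the slope of $\check c$ on it. Since $\check c$ is convex and minimized at 0, we have $\sigma_1\ge0$. If $\sigma_1=0$, then $c(y^+)=0$, so $c$ vanishes on $[0,y^+]$ and the interval is not ironed. Hence $\sigma_1>0$. The function

$$D_1(y):=H(\sigma_1)-\sigma_1y+c(y)$$

is non-negative and lower semicontinuous. On $[y^-,y^+]$ it equals $c-\check c$, so it vanishes at the two ends and is positive between them.

Choose $\sigma_0>0$ at which the convex function $H$ is positive and differentiable. The continuous non-negative function

$$D_0(y):=H(\sigma_0)-\sigma_0y+\check c(y)$$

then has the unique zero $y_0=H'(\sigma_0)>0$. By (4), $c(y_0)=\check c(y_0)$.

*The instance.* Put

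$$s_0=\frac1{y_0},\qquad s_1=\frac{3\sigma_0}{\sigma_1(y^+-y^-)},\qquad m=2\sigma_1s_1y^+.$$

Each element $j$ is a type with $s_0$ arrivals. Each triple $k$ is a campaign with hard budget $m$. It targets its three elements with revenue $2\sigma_0$. It also targets a private type, which has $s_1$ arrivals, with revenue $2\sigma_1$.

Consider a plan that respects the budgets. Let $y_{jk}=x_{jk}\rho(b_{jk})$, and let $y_k$ be the fraction that $k$ wins of its private type. Define

$$\phi_{jk}=\frac{y_{jk}}{y_0},\qquad\phi_j=\sum_k\phi_{jk},\qquad\phi_k=\sum_j\phi_{jk},\qquad\tau_k=\frac{y^+-y_k}{y^+-y^-}.$$

Then $(m-v_k)/2=\sigma_0(3\tau_k-\phi_k)\ge0$. Let

$$W:=|\mathcal K|\big(m/2+s_1H(\sigma_1)\big)+ns_0H(\sigma_0),$$

and note that $W=\Theta(n)$. Attribute half of the revenue to the campaigns and half to the types, and bound the payments by (3). This gives

$$W-F\ \ge\ \sum_k\sigma_0(3\tau_k-\phi_k)+\sum_ks_1D_1(y_k)+\sum_js_0D_0(y_0\phi_j).\tag{6}$$

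Every term on the right is non-negative.

*Yes case.* A triple in the cover buys $y_0$ of each of its elements and $y^-$ of its private type. Every other triple buys only $y^+$ of its private type. With the cheapest bids for these volumes, (6) is an equality and its right side vanishes. So $F^*=W$.

*No case.* Let $\xi=1/(13d)$. Call an element *bad* if $|\phi_j-1|\ge\xi$. Call a triple *bad* if $\tau_k\in[\xi,1-\xi]$ or $3\tau_k-\phi_k\ge\xi$. By compactness and lower semicontinuity, each bad element or triple contributes at least some constant $\eta>0$ to (6). This constant depends only on the landscape and $d$.

Call a triple *clean* if neither it nor any of its elements is bad. A clean triple is of one of two kinds.

- It is *light* if $\tau_k<\xi$. Then $\phi_k<3\xi$.
- It is *heavy* if $\tau_k>1-\xi$. Then $\phi_k>3-4\xi$. Each of its three terms $\phi_{jk}$ is below $1+\xi$, so each exceeds $1-6\xi$.

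Heavy triples are disjoint, because a shared element would have $\phi_j>2-12\xi\ge1+\xi$. An element whose triples are all clean lies in a heavy triple, because otherwise $\phi_j<3d\xi<1-\xi$. Hence at least $\varepsilon_0n$ elements lie in triples that are not clean.

Each bad element or triple makes at most $d$ triples unclean, and these contain at most $3d$ elements. So there are at least $\varepsilon_0n/(3d)$ bad objects, and

$$F^*\le W-\frac{\eta\varepsilon_0}{3d}\,n .$$

*Rational data.* The instance uses five constants: $s_0$, $s_1$, $2\sigma_0$, $2\sigma_1$ and $m$. Replace them by rationals with relative error at most $\zeta$. A feasible plan of either instance becomes feasible for the other when $\mathbf x$ is scaled by $1-O(\zeta)$. Revenues and prices are bounded, so $F^*$ changes by $O(\zeta n)$. Likewise $W$ can be replaced by a rational within $O(\zeta n)$. For a small fixed $\zeta$, the two cases still differ by a constant factor. ∎

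### 7.6 Proof of Theorem 5.3

We will round a solution of (2) to a pure solution of no smaller value whose node loads are at most $3/2$. Lemma 7.1 describes the split edges, Lemma 7.2 treats one edge, and Lemma 7.3 combines them.

Throughout, $z$ is a vertex of the polytope obtained by restricting (2) to finitely many options, and we discard the options of weight zero. We write the loads of an option as a pair (type, campaign). A split edge is *regular* if it has exactly two options, their weights sum to one, and their loads have the form $(1,a)$ and $(a',1)$. Every other split edge is *irregular*.

**Lemma 7.1.** *The split edges form a forest, and each tree of this forest has at most one irregular edge.*

*Proof.* Take a connected component of the split edges, with $n$ nodes, $\ell$ edges and $q$ irregular edges. Its variables appear in $n$ node constraints and $\ell$ edge constraints. Since $z$ is a vertex, the tight constraints among these have full column rank on those variables.

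Each edge contributes at least two variables. An irregular edge falls into one of three cases:

- it has a third variable;
- its edge constraint is slack;
- its edge constraint is tight, and both of its options have load 1 at the same endpoint.

In the last case the edge saturates that endpoint. All loads are positive, so no other edge uses the endpoint, and the edge constraint duplicates the node constraint. Each irregular edge thus adds a variable or removes a constraint. It follows that $2\ell+q\le n+\ell$, that is, $\ell+q\le n$.

Since $\ell\ge n-1$, we get $q\le1$. If the component has a cycle, then $\ell\ge n$, so $q=0$. But a regular edge puts a total load greater than 1 on its two endpoints. A cycle of regular edges would therefore overload one of its nodes. ∎

For the next lemma we use the elementary equivalence

$$\frac{x}{x+g}+\frac{x'}{x'+g'}\le1\iff xx'\le gg'\qquad(x,x'\ge0,\ \ g,g'>0).\tag{7}$$

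**Lemma 7.2.** *Let $e=(i,k)$ be a split edge, and put $t=\sum_{o\in O_e}a_{oi}z_o$ and $t'=\sum_{o\in O_e}a_{ok}z_o$. Let $X,X'$ be random variables, with any joint distribution, such that*

$$t\le X\le\tfrac32,\qquad t'\le X'\le\tfrac32,\qquad\mathbb EX\ge t+\tfrac12,\qquad\mathbb EX'\ge t'+\tfrac12 .$$

*Put $G_o=\mathbb E\min\{X/a_{oi},X'/a_{ok}\}$. If $X$ and $X'$ are constant, or if $e$ is regular, then*

$$\sum_{o\in O_e}\frac{z_o}{G_o}\le1.$$

*Proof.* Suppose first that $X$ and $X'$ are constant. By symmetry assume $t\le t'$. Then

$$\frac1{G_o}\le\max\Big\{\frac{a_{oi}}{t+1/2},\frac{a_{ok}}{t'+1/2}\Big\}\le\frac{a_{oi}}{t+1/2}+\frac{[a_{ok}-a_{oi}]_+}{t'+1/2}.$$

Let $D=\sum_{o\in O_e}z_o[a_{ok}-a_{oi}]_+$. We have $D\le t'$. Since the loads are at most one and the weights sum to at most one, we also have $D\le1-t$, and so $tD\le1/4$. By (7),

$$\sum_o\frac{z_o}{G_o}\le\frac t{t+1/2}+\frac D{D+1/2}\le1 .$$

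Now let $e$ be regular. Its option $(1,a)$ has weight $\theta$, and its option $(a',1)$ has weight $\theta'=1-\theta$. Let $G$ and $G'$ be the corresponding values of $G_o$. We have $t=\theta+\theta'a'$ and $t'=\theta'+\theta a$.

The function $f(x)=[3/2-x/a]_+$ is convex, and $f(3/2)=0$. Since $X\le3/2$, we have $\min\{X,X'/a\}\ge X-f(X')$. Bounding $f$ by its chord on $[t',3/2]$ gives

$$G\ge t+\tfrac12-L,\qquad L:=f(t')\,\frac{1-t'}{3/2-t'} .\tag{8}$$

Put $\bar a=1-a$ and $\omega=4\theta\theta'\in(0,1]$. Then $1-t'=\theta\bar a$ and $f(t')=[1/2-\theta'\bar a/a]_+$. Substituting gives

$$1-2L=\min\Big\{1,\ \frac{1+\omega\bar a^2/a}{1+2\theta\bar a}\Big\}.$$

By the arithmetic–geometric mean inequality and $\sqrt{2\theta}\ge\theta$,

$$(1+2\theta a)\Big(1+\frac{\omega\bar a^2}a\Big)\ge1+2\theta a+\frac{\omega\bar a^2}{a}\ge1+2\bar a\sqrt{2\theta\omega}\ge\sqrt\omega\,(1+2\theta\bar a).$$

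Therefore, whichever term attains the minimum,

$$(1+2\theta a)(1-2L)\ge\sqrt\omega .\tag{9}$$

From (8) and $L\ge0$ we also obtain

$$2(G-\theta)\ge1+2\theta'a'-2L\ge(1+2\theta'a')(1-2L)>0 .\tag{10}$$

Exchanging the two endpoints gives a number $L'$ with

$$(1+2\theta'a')(1-2L')\ge\sqrt\omega,\qquad 2(G'-\theta')\ge(1+2\theta a)(1-2L')>0.\tag{11}$$

Multiply (10) by the second inequality in (11). Then (9) and the first inequality in (11) give

$$4(G-\theta)(G'-\theta')\ge\omega=4\theta\theta'.$$

By (7), this says that $\theta/G+\theta'/G'\le1$. ∎

**Lemma 7.3.** *There is a random pure vector $Z\ge0$ with $\mathbb EZ=z$ that agrees with $z$ on the edges that are not split, and whose node loads never exceed $3/2$.*

*Proof.* Start with $Z=z$ and process the split edges one at a time, taking the irregular edges first. We maintain that $\mathbb EZ=z$ and that every node load is at most $3/2$ in every outcome.

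Let $e=(i,k)$ be the next edge. Its weights still equal those of $z$. Let $X$ be $3/2$ minus the current load of the other edges at $i$, and define $X'$ in the same way at $k$. The load bound gives $t\le X\le3/2$. The other edges at $i$ have expected load at most $1-t$, so $\mathbb EX\ge t+1/2$. The same holds for $X'$ and $t'$.

If $e$ is irregular, Lemma 7.1 shows that no edge at $i$ or $k$ has been processed, so $X$ and $X'$ are constant. Lemma 7.2 therefore applies whether or not $e$ is regular.

Independently of the past, select option $o$ of $e$ with probability $z_o/G_o$, and select nothing with the remaining probability. Give the selected option the weight $\min\{X/a_{oi},X'/a_{ok}\}$, and give all other options of $e$ weight zero. The loads at $i$ and $k$ stay at most $3/2$. Moreover $\mathbb EZ_o=(z_o/G_o)\,G_o=z_o$. After the last edge, $Z$ is pure. ∎

*Proof of Theorem 5.3.* Take any feasible solution of (2). Restrict (2) to its support, and let $z$ be an optimal vertex of the restricted program. By Lemma 7.3, some outcome $Z$ has $\sum_o\nu_oZ_o\ge\sum_o\nu_oz_o$. The pure vector $\frac23Z$ satisfies the node constraints, so Proposition 4.2 gives $F^*\ge\frac23\sum_o\nu_oz_o$. Taking the supremum gives $F^*\ge\frac23R^*$. The other inequalities are in Proposition 4.2.

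Now let $z$ be the vertex found by Algorithm 1, and choose $Z$ as above. Optimality of $z$ implies $\nu_o\ge0$ on its support. Round the two loads of each formerly split edge in $Z$ up to multiples of $\varepsilon/|\mathcal E|$. This adds at most $\varepsilon$ at each node, so it is a feasible choice in step 2, of value at least $R^*$.

To find the best choice, root each tree. For each node and each allowance on its parent edge, tabulate the best value of the subtree below it. Combine the children one at a time by the knapsack recursion on their total allowance. Each table has $O(|\mathcal E|/\varepsilon)$ entries, so the running time is polynomial. By Proposition 4.2, step 3 returns a plan of value at least $R^*/(3/2+\varepsilon)\ge(2/3-\varepsilon)R^*$. ∎
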